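\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Layerwise Routing:\\ A Square-Root Law for Sparse State Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of experts, memory layers and routed recurrent experts store many weights and read few of them per token. To keep training efficient, they address these weights from the token and the layers below, never from the recurrent state that the weights update. We determine what this restriction costs in state tracking. Consider automata with $N$ states over $V=N^a$ tokens, $a>1$. A router that sees its own layer's state tracks every such automaton with $O(\log N)$ bits of state and of weights read per step. We prove that layerwise routing needs $\Theta(\sqrt N\log N)$ bits. The lower bound is unconditional. It allows any depth, any nonlinear finite-state layers, arbitrary routers and readouts, and unlimited storage. It follows from a tight trade-off: with $S$ bits of state and $W$ bits read per step, the threshold lies at $SW=\Theta(N\log N\log V)$. Below it, for all but a $1/N!$ fraction of permutation automata, every choice of weights falls to chance accuracy on uniformly random inputs of polynomial length. Above it, two layers track every automaton exactly. One bit of feedback per token lowers the cost to $O(\log^2N)$, and the gap remains exponential over a binary alphabet.
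\end{abstract}

\section{Introduction}\label{sec:intro}

Conditional computation promises that a model can know more without doing more per token. In recurrent models it usually comes with a rule: the weights that update a layer are selected by the layers beneath it. \citet{shazeer2017} placed their mixture of experts between LSTM layers, which lets all positions be routed in one batch. They suspected that applying the mixture inside the recurrence would be more powerful, and noted that it would break this batching. Yggdrasil \citep{santoni2026} looks up the recurrent transition itself, but keeps the rule in order to train by parallel scans. We call any model that obeys the rule \emph{layerwise}.

There is evidence that the rule is harmless. \citet{santoni2026} proves that Yggdrasil can track every finite automaton, given enough depth and width. He also gives a family of hidden-counter tasks on which it consults a table with $M$ entries using work polylogarithmic in $M$, whereas a dense model needs work linear in $M$. In that family, however, the address is a counter that does not depend on the contents of the table. In a general automaton, the answer to one lookup is the address of the next. Can a layerwise model still move the transition table into storage and keep its step cheap?

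We show that it cannot, and we find exactly how much it can save (Table~\ref{tab:main}). Fetching the full transition of each token costs $N\log N$ bits per step. Context from lower layers reduces this to about $\sqrt N$, and no depth, nonlinearity or bank size reduces it further. Counting parameters cannot prove this, because storage is unlimited. Nor can the usual arguments about linear recurrences, because the layers need not be linear.

\begin{table}[t]
\centering
\caption{\textbf{Cost of tracking all $N$-state automata.} Bits of state plus bits read per step, with $V=N^2$ tokens and unlimited storage.}
\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Routers read} & \textbf{Layers} & $\boldsymbol{S+W}$ & \\
\midrule
Token and lower layers & Exact scans, fixed depth & $N^{1\pm o(1)}$ & Corollary~\ref{cor:scan}\\
Token and lower layers & Arbitrary, any depth & $\Theta(\sqrt N\log N)$ & Corollary~\ref{cor:sqrt}\\
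Also one bit from above & Arbitrary & $O(\log^2N)$ & Proposition~\ref{prop:feedback}\\
Token and own state & Arbitrary & $\Theta(\log N)$ & Proposition~\ref{prop:feedback}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A lower bound for all layerwise models.} If state size times bits read is below a constant multiple of $N\log N\log V$, accuracy on almost every permutation automaton falls to $(1+o(1))/N$ within $O(N^2\log^3N)$ random tokens (Theorem~\ref{thm:lower}).
\item \textbf{A matching construction.} Two layers attain the trade-off up to constants (Theorem~\ref{thm:upper}).
\item \textbf{An exponential advantage for feedback.} Routing on the recurrent state is exponentially cheaper, even if only one bit is fed back per token (Proposition~\ref{prop:feedback}). For state tracking, this confirms the suspicion of \citet{shazeer2017}.
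\end{enumerate}

\section{Background and related work}\label{sec:background}

\paragraph{Sparse parameter access.}
Expert layers and product-key memories select weights from the activations of the layer below \citep{shazeer2017,lample2019,fedus2022}. The result closest to ours is the memory--computation separation of \citet{santoni2026}, whose lower bound counts the weight settings of a dense model. We keep its format, with one architecture and a family of tasks, and prove a lower bound on the sparse side.

\paragraph{State tracking.}
Known limits of recurrent models rely on the form of their transitions. They concern diagonal or positive transitions \citep{merrill2024,grazzi2025,shakerinava2026}, or separate linear from nonlinear recurrences under complexity assumptions \citep{merrill2026}. \citet{zubic2026a} prove unconditionally that $L$ affine layers of dimension $d$ and precision $p$ need $d^2p=\Omega(N/L^3)$ to compose $L+3$ tables given in the input. They use the fact that an affine layer has a short summary of any input block, and they show that interleaved reasoning tokens remove the obstruction. \citet{zubic2026b} bound the dimension of exact affine realisations of a transition map. In our setting the table lies in the weights and may be preprocessed without limit, the layers need have no short summaries, and the bound does not weaken with depth.

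\paragraph{Cascades and feedback.}
A layerwise model is a cascade of fixed automata with adjustable connections. Cascades are classically weaker than products with feedback \citep{krohn1965,gecseg1986}, since every simple group of the target must occur within one component. This gives no useful bound on cost, because a component with $\log N$ bits and two input letters can generate the whole symmetric group. Stacked and deep-transition networks were compared empirically by \citet{pascanu2014}, and \citet{mozer2026} argue that state tracking needs feedback from deep to shallow layers.

\section{Layerwise models}\label{sec:model}

\subsection{Architectures and routers}

An \emph{architecture} over tokens $[V]$ fixes finite state sets $\mathcal H_1,\dots,\mathcal H_L$, integers $w_1,\dots,w_L$ and $C$, and update maps $F_1,\dots,F_L$. A \emph{model} on this architecture chooses an initial state, resident weights $\theta^0\in\{0,1\}^C$, routers $R_{l,t}$ and readouts $O_t$. On token $x_t$ it computes
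\begin{equation}\label{eq:model}
\begin{aligned}
\theta^l_t&=R_{l,t}\big(x_t,\,h^{<l}_{t-1}\big)\in\{0,1\}^{w_l},\\
h^l_t&=F_l\big(x_t,\,h^{\le l}_{t-1},\,\theta^0,\theta^1_t,\dots,\theta^l_t\big)\in\mathcal H_l,
\end{aligned}
\qquad\qquad \hat q_t=O_t(x_t,h_{t-1}).
\end{equation}
Here $h^{\le l}=(h^1,\dots,h^l)$ and $h=h^{\le L}$. The update maps are arbitrary but fixed. The routers and readouts are arbitrary functions, which may depend on the task and the position, so each router includes a bank of unlimited size. Since $x_t$ and $h^{<l}_{t-1}$ determine $h^{<l}_t$, a router may also use the updated lower states. The one restriction is that $R_{l,t}$ does not see layer $l$ or any layer above it.

\subsection{Cost of a step}

Logarithms are in base 2. The architecture has \emph{state size} $S$ if $\prod_l|\mathcal H_l|\le2^S$, and \emph{access} $W$ if $\sum_lw_l\le W$. We charge each layer at least the size of a token, so $w_l\ge\log V$. The lower bound charges nothing for evaluating routers, updates or readouts. The $C$ resident bits, which model weights held in cache, are not counted in $W$.

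Yggdrasil is layerwise at any finite precision and under any deterministic rounding rule, with $\theta^l_t$ the selected expert together with the shared maps. So is a finite-precision stack of LSTM, Mamba or DeltaNet layers with feedforward, expert or memory blocks between them. There a whole block can be absorbed into the router, whatever its size, and $\theta^l_t$ is only the vector passed to the recurrent cell.

\subsection{Tasks}

An automaton with states $[N]$ has one map $\pi_x:[N]\to[N]$ per token, and runs as $q_t=\pi_{x_t}(q_{t-1})$ from $q_0=1$. A model \emph{tracks} it if $\hat q_t=q_t$ on all inputs, and an architecture tracks it if one of its models does. A \emph{permutation automaton} is a tuple $\pi\in\Sym(N)^V$. The \emph{accuracy} at step $t$ is $\Pr[\hat q_t=q_t]$ for independent uniform tokens. Any single automaton can be built into the update maps, so a lower bound must fix the architecture first.

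\section{State tracking with and without feedback}\label{sec:results}

We state the trade-off, then its consequences, and finally outline the argument. All proofs are in Appendix~\ref{app:proofs}.

\subsection{A state--access trade-off}

\begin{theorem}[Layerwise lower bound]\label{thm:lower}
For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $N$. Let
\begin{equation}\label{eq:range}
V\ge N^{1+\gamma},\qquad \log V\le S\le\min\big(N,\sqrt V\big)^{1-\gamma},\qquad C\le NS,
\end{equation}
and fix a layerwise architecture, of any depth, with
\[
S\,W\le c\,N\log N\log V .
\]
Then for all but a fraction $1/N!$ of the permutation automata, every model on this architecture has accuracy at most
\[
\frac{1+12\sqrt{S/N}}{N}
\]
at every step $t>T_0$, where $T_0=O_\gamma(N^2\log^3N)$.
\end{theorem}

Because the bound holds for every readout, $q_t$ is within total variation distance $12\sqrt{S/N}$ of being uniform and independent of $(x_t,h_{t-1})$. Coarser labels, such as acceptance, are therefore also at chance. Router noise that is independent of the input does not help, since fixing the noise gives position-dependent routers.

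\begin{theorem}[Two layers suffice]\label{thm:upper}
For all $N,V\ge2$ and $m\ge1$, a two-layer layerwise architecture with $C=0$,
\[
S=2m\log V+2\log N+1\qquad\text{and}\qquad W=O\big(\lceil N/m\rceil\log N+\log V\big)
\]
tracks every automaton with $N$ states and $V$ tokens. Its routers and readout are decision trees of depth $O(S)$ that test single bits.
\end{theorem}

The first layer buffers $m$ tokens. The second receives their composed transition in $m$ slices and keeps the one entry that it needs. For a state budget $S$ in the range \eqref{eq:range}, the choice $m=\lceil S/\log V\rceil$ gives state size $O(S)$ and access $O(N\log N\log V/S)$. Theorem~\ref{thm:lower} is thus tight throughout its range.

\begin{corollary}[Square-root law]\label{cor:sqrt}
Fix $a>1$ and let $V=\lceil N^a\rceil$. Among layerwise architectures with $C\le N^{3/2}$ that track every $N$-state automaton, the least value of $S+W$ is $\Theta(\sqrt N\log N)$.
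\end{corollary}

The answer is unchanged if router comparisons and the readout are charged as well.

\subsection{Feedback, scans and small alphabets}

\begin{proposition}[Feedback]\label{prop:feedback}
Let $N,V\ge2$ and $C=0$. If its router may read its own state, one layer tracks every $N$-state automaton with $S+W=O(\log N+\log V)$. If the only exception to \eqref{eq:model} is that the first router reads one designated bit of the second layer's state, two layers do so with $S+W=O(\log N\log V)$.
\end{proposition}

A layer is an \emph{exact scan} if its update has the form $h^l_t=f_{\theta^l_t}(h^l_{t-1})$ and the set of maps $f_\theta$ is closed under composition. Permutation--reset layers and affine layers over a finite ring are examples. Such layers lose even the quadratic saving.

\begin{corollary}[Exact scans]\label{cor:scan}
If every layer is an exact scan, Theorem~\ref{thm:lower} holds with the hypothesis on $SW$ replaced by $W+LS\le cN\log N$. For fixed $L$, $C=0$ and $V=N^2$, the least $S+W$ with which such architectures track all $N$-state automata is $N^{1\pm o(1)}$.
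\end{corollary}

\begin{corollary}[Binary inputs]\label{cor:binary}
For every $\delta>0$ and infinitely many $M$ there is a family of $M$-state automata over $\{0,1\}$ with the following property. For every layerwise architecture with $S+W\le M^{1/4-\delta}$ and $C\le\sqrt M$, and all but an $o(1)$ fraction of the family, every model has accuracy $o(1)$ at some length polynomial in $M$.
\end{corollary}

With feedback, the same automata cost $O(\log M)$ bits.

\subsection{Why a layer forgets}

Suppose that the layers below $l$ have lost the automaton state. They have at most $2^S$ states, so many different words of length $m=O(S/\log V)$ lead them to the same place. We pick two such words for each of $r=O(S)$ consecutive blocks. The result is a \emph{ladder} with $2r$ words and $2^r$ paths. Since the routers cannot see layer $l$, each word fetches the same weights on every path through it. About $2rmW$ bits therefore describe the behaviour of layer $l$ on all $2^r$ paths.

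The central step is a rigidity lemma (Lemma~\ref{lem:rigid}). If an $S$-bit summary of the path carries $I$ bits about the final automaton state, then the rule that computes the summary reveals about $rNI$ bits about the permutations on the ladder. Hence $I$ is at most about $2mW/N$, a small fraction of $\log N$. A mixing argument turns this partial loss into a nearly complete one. Repeating the two steps passes the loss from each layer to the next, with an error small enough to sum over all layers.

\section{Conclusion}\label{sec:conclusion}

Layerwise lookups separate capacity from computation when lower layers can compute the address, as in the hidden-counter tasks. When each address is the result of the previous lookup, the saving is in general only quadratic, and exact scans give essentially none. The restriction that makes sparse recurrent models easy to train thus has an exponential price at inference, which one bit of feedback per token removes.

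\paragraph{Limitations.}
The trade-off is tight when the vocabulary is polynomially larger than the state set. For a binary alphabet we place the exponent only between $1/4$ and $1/2$. The construction of Theorem~\ref{thm:upper} uses a bank exponential in $S$, so the true cost with polynomial storage may be higher than our lower bound. The results concern finite states, and do not cover exact real arithmetic or an unbounded attention cache. They are asymptotic, their constants are not optimised, and they say nothing about learnability.

\begin{thebibliography}{99}\small
\bibitem[Alon and Roichman(1994)]{alon1994} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 1994.
\bibitem[Arlazarov et~al.(1970)]{arlazarov1970} V.~Arlazarov, E.~Dinic, M.~Kronrod and I.~Farad\v{z}ev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Mathematics Doklady}, 1970.
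\bibitem[Fedus et~al.(2022)]{fedus2022} W.~Fedus, B.~Zoph and N.~Shazeer. Switch Transformers. \emph{JMLR}, 2022.
\bibitem[G\'ecseg(1986)]{gecseg1986} F.~G\'ecseg. \emph{Products of Automata}. Springer, 1986.
\bibitem[Gennaro and Trevisan(2000)]{gennaro2000} R.~Gennaro and L.~Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. \emph{FOCS}, 2000.
\bibitem[Grazzi et~al.(2025)]{grazzi2025} R.~Grazzi et~al. Unlocking state-tracking in linear RNNs through negative eigenvalues. \emph{ICLR}, 2025.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Indyk(1995)]{indyk1995} P.~Indyk. Optimal simulation of automata by neural nets. \emph{STACS}, 1995.
\bibitem[Kaimanovich and Vershik(1983)]{kaimanovich1983} V.~Kaimanovich and A.~Vershik. Random walks on discrete groups: boundary and entropy. \emph{Annals of Probability}, 1983.
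\bibitem[Krohn and Rhodes(1965)]{krohn1965} K.~Krohn and J.~Rhodes. Algebraic theory of machines I. \emph{Transactions of the AMS}, 1965.
\bibitem[Lample et~al.(2019)]{lample2019} G.~Lample et~al. Large memory layers with product keys. \emph{NeurIPS}, 2019.
\bibitem[Landau and Russell(2004)]{landau2004} Z.~Landau and A.~Russell. Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem. \emph{Electronic Journal of Combinatorics}, 2004.
\bibitem[Merrill et~al.(2024)]{merrill2024} W.~Merrill, J.~Petty and A.~Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
\bibitem[Merrill et~al.(2026)]{merrill2026} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin and A.~Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem[Mozer et~al.(2026)]{mozer2026} M.~Mozer, S.~Siddiqui and R.~Liu. The topological trouble with Transformers. arXiv:2604.17121, 2026.
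\bibitem[Nisan and Wigderson(1993)]{nisan1993} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.
\bibitem[Pascanu et~al.(2014)]{pascanu2014} R.~Pascanu, C.~Gulcehre, K.~Cho and Y.~Bengio. How to construct deep recurrent neural networks. \emph{ICLR}, 2014.
\bibitem[Peng et~al.(2025)]{peng2025} B.~Peng et~al. RWKV-7 ``Goose'' with expressive dynamic state evolution. arXiv:2503.14456, 2025.
\bibitem[Raghavendra and Tan(2012)]{raghavendra2012} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Santoni(2026)]{santoni2026} C.~Santoni. Yggdrasil: tree-routed recurrent experts for state tracking and fast CPU inference. arXiv:2611.29954, 2026.
\bibitem[Shakerinava et~al.(2026)]{shakerinava2026} M.~Shakerinava, B.~Khavari, S.~Ravanbakhsh and S.~Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
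\bibitem[Shazeer et~al.(2017)]{shazeer2017} N.~Shazeer et~al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[Siems et~al.(2025)]{siems2025} J.~Siems et~al. DeltaProduct: improving state-tracking in linear RNNs via Householder products. \emph{NeurIPS}, 2025.
\bibitem[Tropp(2012)]{tropp2012} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Zubi\'c et~al.(2026a)]{zubic2026a} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
\bibitem[Zubi\'c et~al.(2026b)]{zubic2026b} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155, 2026.
\end{thebibliography}

\appendix

\section{Further related work}\label{app:related}

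Several ingredients of the proofs have earlier sources. Exchanging words that reach the same state is the cut-and-paste principle of communication complexity, and the induction over layers is in the spirit of round-by-round bounds for pointer chasing \citep{nisan1993}. Deriving a contradiction by compressing a random permutation is standard in cryptography \citep{gennaro2000}. Lemma~\ref{lem:rigid} uses the entropy increments of a random walk \citep{kaimanovich1983} and a chain-rule argument like that of correlation rounding \citep{raghavendra2012}. Fact~\ref{fact:expander} is the theorem of \citet{alon1994}, proved as in \citet{landau2004}. Theorem~\ref{thm:upper} combines block tabulation \citep{arlazarov1970} with the delayed application of a buffered block \citep{peng2025,siems2025}, and selects an entry from a passing table as in \citet{zubic2026a}. The classical simulation of automata by $O(\sqrt N)$ threshold neurons \citep{indyk1995} is a different phenomenon, since those networks read all of their quadratically many weights at each step.

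\section{Proofs}\label{app:proofs}

\paragraph{Conventions.}
Entropies are in bits. For a word $v=x_1\cdots x_s$ we write $\pi_v=\pi_{x_s}\circ\dots\circ\pi_{x_1}$. In Appendices~\ref{app:general}--\ref{app:stack} we assume \eqref{eq:range}, take $N$ large in terms of $\gamma$, and put
\[
\eps=\frac{\gamma}{4000},\qquad c_0=\frac{\gamma}{20000},\qquad
m=\Big\lceil\frac{8S}{\gamma\log V}\Big\rceil,\qquad r=\Big\lceil\frac{2S}{\eps^3}\Big\rceil,\qquad \Delta_0=\lceil\log N!\rceil,
\]
\[
k_1=\Big\lceil\frac{64S}{\gamma\ln N}\Big\rceil,\qquad k_2=\lfloor N^{1-\gamma/2}\rfloor,\qquad k_3=\lceil N/32\rceil .
\]

\subsection{Block cost}\label{app:general}

Fix a layer $l$, resident weights $\theta^0$, a word $v\in[V]^m$ and a state $z$ of the layers below $l$. Reading $v$ with the lower layers started in $z$ induces a map $\mathcal H_l\to\mathcal H_l$, which depends on the routers and the starting time. The architecture has \emph{block cost} $B$ if, for each $(l,\theta^0,v,z)$, at most $2^B$ maps arise in this way. By \eqref{eq:model} the bits fetched during the block determine the map, so we may always take $B=mW$.

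\begin{theorem}[General form]\label{thm:general}
The conclusion of Theorem~\ref{thm:lower} holds whenever \eqref{eq:range} holds and $B+LS\le c_0N\log N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Theorem~\ref{thm:general}]
We have $m\le9S/(\gamma\log V)$ and $L\le W/\log V$. Hence $mW+LS\le10SW/(\gamma\log V)$, and $c=\gamma c_0/10$ suffices.
\end{proof}

We now fix an architecture that satisfies the hypotheses of Theorem~\ref{thm:general}.

\subsection{Guessing and spread}\label{app:spread}

Fix a permutation automaton and a model. A \emph{measure} is a nonnegative function $\nu$ on pairs $(h,q)$ at some given time, with total mass $|\nu|$. It \emph{contains} $\rho$ if $\rho\le\nu$ pointwise. We write $\nu^{+s}$ for its image after $s$ further uniform tokens. For a level $0\le l\le L$, we write $\nu(z,q)$ and $\nu(z)$ for the marginals with $h^{\le l}=z$, where $z$ has a single value if $l=0$. The layers up to $l$ do not read those above, so the level-$l$ marginal of $\nu^{+s}$ is a linear function of that of $\nu$.

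The mass that the first $l$ layers can capture with $k$ guesses is
\[
g^l_k(\nu)=\sum_z\ \max_{|A|\le k}\ \sum_{q\in A}\nu(z,q).
\]
We call $\nu$ \emph{$(l,k)$-spread} if $\nu(z,q)\le\nu(z)/k$ for all $z$ and $q$ at level $l$.

\begin{fact}[Basic properties]\label{fact:spread}
Let $k,k'\in[N]$.
\begin{enumerate}
\item[(a)] The functional $g^l_k$ is monotone, subadditive and positively homogeneous, and $g^l_k(\nu^{+1})\le g^l_k(\nu)$.
\item[(b)] Sums and images of $(l,k)$-spread measures are $(l,k)$-spread. Such a measure has $g^l_{k'}(\nu)\le|\nu|k'/k$.
\item[(c)] Every $\nu$ contains an $(l,k)$-spread measure of mass at least $|\nu|-g^l_k(\nu)$.
\item[(d)] Each row $\nu(z,\cdot)$ of an $(l,k)$-spread measure is a nonnegative combination of indicators of $k$-element sets.
\end{enumerate}
\end{fact}

\begin{proof}
A step splits each row into $V$ equal parts, permutes the entries of each part, and adds it to a new row. The sum of the $k$ largest entries is subadditive and invariant under permutations, and the spread inequality survives permutations and sums. This gives (a) and (b). For (c), truncate each row at its $k$th largest entry, scaling $\nu$ proportionally over the higher layers. The truncated row has $k$ maximal entries, so it is spread, and it retains all mass outside those entries. For (d), the vertices of $\{p\in[0,1]^N:\sum_qp_q=k\}$ are the indicators of $k$-element sets.
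\end{proof}

\subsection{Mixing}\label{app:mixing}

Call $\pi$ \emph{mixing} if, for uniform $v\in[V]^{\Delta_0}$, the permutation $\pi_v$ takes each value with probability at most $2/N!$.

\begin{fact}[Random automata mix]\label{fact:expander}
All but a fraction $1/(2N!)$ of the permutation automata are mixing.
\end{fact}

\begin{proof}
Let $Z_x$ be the action of $\pi_x$ by translation on the zero-sum functions on $\Sym(N)$. For uniform $\pi$, the $Z_x$ are independent orthogonal matrices of mean zero and dimension less than $N!$. For such matrices, the matrix Bernstein inequality \citep[Theorem~1.6]{tropp2012} gives
\[
\Pr\Big[\big\|\textstyle\sum_xZ_x\big\|\ge s\Big]\le2N!\exp\Big(-\frac{s^2}{2V+2s/3}\Big).
\]
At $s=V/2$ this is $2N!\,e^{-3V/28}\le1/(2N!)$. Outside this event, each token at least halves the Euclidean distance of the law of $\pi_v$ from uniform. Every probability is then at most $1/N!+2^{-\Delta_0}\le2/N!$.
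\end{proof}

\begin{lemma}[Spread grows]\label{lem:mix}
Let $\pi$ be mixing, let $\nu$ be $(l,k)$-spread, and put $\nu'=\nu^{+\Delta_0}$. For all $k'\in[N]$ and $\lambda>0$,
\begin{equation}\label{eq:mix-a}
g^l_{k'}(\nu')\le\frac{(S+1)/k+(e^\lambda-1)k'/N}{\lambda}\,|\nu| ,
\end{equation}
and at level $l$,
\begin{equation}\label{eq:mix-b}
\sum_{z,q}\big(\nu'(z,q)-\nu'(z)/N\big)_+\le\sqrt{S/k}\;|\nu| .
\end{equation}
\end{lemma}

\begin{proof}
Both left sides are subadditive and positively homogeneous in $\nu$. By Fact~\ref{fact:spread}(d) we may assume that $|\nu|=1$, that $h^{\le l}$ starts at a fixed value, and that $q$ is uniform on a set $Q$ of size $k$. Given sets $A_z\subseteq[N]$, put $X_z=|\pi_v(Q)\cap A_z|$. The final value $z(v)$ of $h^{\le l}$ depends only on the word $v$, so
\[
\sum_z\sum_{q\in A_z}\nu'(z,q)=\frac1k\,\E X_{z(v)} .
\]
For a uniform permutation, $X_z$ would be hypergeometric. Its moment generating function would then be at most that of the binomial with parameters $k$ and $p_z=|A_z|/N$ \citep[Theorem~4]{hoeffding1963}. Since $\pi$ is mixing, the usual binomial estimates lose at most a factor of 2:
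\[
\E e^{\lambda X_z}\le2e^{kp_z(e^\lambda-1)},\qquad \E e^{\lambda(X_z-kp_z)}\le2e^{\lambda^2k/8}.
\]
There are at most $2^S$ values of $z$, and $\lambda\,\E\max_zY_z\le\ln\sum_z\E e^{\lambda Y_z}$ for any random variables $Y_z$. With $A_z$ the best $k'$ guesses, the first estimate gives \eqref{eq:mix-a}. With $A_z=\{q:\nu'(z,q)>\nu'(z)/N\}$, the left side of \eqref{eq:mix-b} is at most $\frac1k\E\max_z(X_z-kp_z)$. By the second estimate with the optimal $\lambda$, this is at most $\sqrt{(S+1)/(2k)}\le\sqrt{S/k}$.
\end{proof}

\subsection{Rigidity of short summaries}\label{app:rigid}

The next lemma does not involve the model. It says that one short summary of a path cannot predict the endpoint for many different families of permutations.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\omega=(q_0,\iota_1,\dots,\iota_r)$ be uniform on $[N]\times\{0,1\}^r$, and let $Y$ be a fixed function of $\omega$ with at most $2^S$ values. Let $\sigma=(\sigma_{j,b})_{j\in[r],\,b\in\{0,1\}}$ be a random family of permutations of $[N]$, with any distribution, independent of $\omega$. Put $q_j=\sigma_{j,\iota_j}(q_{j-1})$. Then
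\[
I(q_r;Y\mid\sigma)\le\frac{2r\log N!-H(\sigma)}{rN}+2\eps\log N+3 .
\]
\end{lemma}

\begin{proof}
Write $J=I(q_r;Y\mid\sigma)$. Given $\sigma$, every $q_j$ is uniform, so $H(q_r\mid Y,\sigma)=\log N-J$.

\emph{Step 1 (independent copies).} Let $n=\lfloor S/(\eps\log N)\rfloor$. Draw independent copies $\sigma^1,\dots,\sigma^n$ of $\sigma$, and run each on the \emph{same} $\omega$, obtaining states $q^i_j$. Put
\[
\Sigma=(\sigma,\sigma^1,\dots,\sigma^n),\qquad U_j=(q^1_j,\dots,q^n_j),\qquad X_j=(q_j,U_j).
\]
Given $\Sigma$ and $\iota_j$, the tuple $X_j$ is a bijective function of $X_{j-1}$. Given $\Sigma$, the tuple $X_{j-1}$ is independent of $\iota_j$. Hence
\begin{equation}\label{eq:increment}
H(X_j\mid\Sigma)-H(X_{j-1}\mid\Sigma)=I(\iota_j;X_j\mid\Sigma)\ge0 .
\end{equation}
The same summary $Y$ serves all copies, so for $0\le j\le r$,
\[
H(X_j\mid\Sigma)\le H(X_r\mid\Sigma)\le S+(n+1)(\log N-J).
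\]
By the chain rule and the symmetry of the $n+1$ copies, the left side is at least $(n+1)H(q_j\mid U_j,\Sigma)$. As $S/(n+1)\le\eps\log N$,
\begin{equation}\label{eq:predict}
H(q_j\mid U_j,\Sigma)\le\log N-J+\eps\log N .
\end{equation}

\emph{Step 2 (the two branches look alike).} Let $d_j=d_j(\Sigma)$ be the total variation distance between the laws of $X_j$ given $(\Sigma,\iota_j=0)$ and given $(\Sigma,\iota_j=1)$. Each law is at distance $d_j/2$ from their average, so Pinsker's inequality gives $I(\iota_j;X_j\mid\Sigma)\ge\E d_j^2/2$. Since $H(X_0\mid\Sigma)=\log N$, the increments \eqref{eq:increment} sum to at most $n\log N\le S/\eps$. By Cauchy--Schwarz,
\begin{equation}\label{eq:close}
\frac1r\sum_j\E d_j\le\sqrt{\frac{2S}{\eps r}}\le\eps .
\end{equation}

\emph{Step 3 (predicting one permutation).} Fix $j$ and let $\tau=\sigma_{j,1}^{-1}\sigma_{j,0}$. For $b\in\{0,1\}$ define
\[
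P_b(q,u)=\Pr\nolimits_\omega[\,q_{j-1}=q,\ U_j=u\mid\iota_j=b\,].
\]
These laws depend only on the copies and on $\sigma_{<j}$, the permutations of $\sigma$ with first index below $j$. Both have a uniform first marginal. Define the stochastic matrix
\[
K(q,q')=\frac1{2N}+\frac12\sum_uP_0(u\mid q)\,P_1(q'\mid u),
\]
where $P_1(\cdot\mid u)$ is uniform if $P_1(u)=0$. The copies are independent of $\sigma$, so conditioning on them does not change $H(\tau\mid\sigma_{<j})$. Subadditivity and Gibbs' inequality then give
\begin{equation}\label{eq:code}
H(\tau\mid\sigma_{<j})\le\E\sum_q\log\frac1{K(q,\tau q)} .
\end{equation}

Now fix $\Sigma$. The two laws of Step 2 give the point $(\sigma_{j,0}q,u)$ the masses $P_0(q,u)$ and $P_1(\tau q,u)$. Put
\[
\mu_q(u)=\min\{P_0(u\mid q),\,P_1(u\mid\tau q)\},\qquad d(q)=1-\sum_u\mu_q(u),
\]
so that $d(q)$ has average $d_j$ over $q$. We have
\[
2K(q,\tau q)\ge d(q)\cdot\frac1N+\sum_u\mu_q(u)\,P_1(\tau q\mid u),
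\]
where the weights $d(q)$ and $\mu_q(u)$ sum to 1. Jensen's inequality, followed by $\mu_q(u)\le P_1(u\mid\tau q)$, yields
\[
\log\frac1{K(q,\tau q)}\le1+d(q)\log N+\sum_uP_1(u\mid\tau q)\log\frac1{P_1(\tau q\mid u)} .
\]
Averaged over $q$, the last sum is the entropy of $q_{j-1}$ given $U_j$ and $\iota_j=1$. This equals the entropy of $q_{j-1}$ given $U_{j-1}$, because on that event $U_j$ is a bijective function of $U_{j-1}$. Averaging over $\Sigma$ and using \eqref{eq:predict} and \eqref{eq:code}, we get
\[
H(\tau\mid\sigma_{<j})\le N\big(1+\log N-J+(\eps+\E d_j)\log N\big).
\]

\emph{Step 4 (summing).} The pair $(\sigma_{j,0},\sigma_{j,1})$ is determined by $\sigma_{j,1}$ and $\tau$. The chain rule and \eqref{eq:close} give
\[
H(\sigma)\le r\log N!+rN(1+\log N-J+2\eps\log N).
\]
The claim follows from $N\log N\le\log N!+2N$.
\end{proof}

\subsection{Forgetting in one layer}\label{app:layer}

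An \emph{experiment} for $\pi$ consists of a model, a layer $l$, a time, a state $z_0$ of the layers below $l$, and states $y(q)\in\mathcal H_l$ for $q\in[N]$. At that time we draw $q$ uniformly, start from $h^{\le l}=(z_0,y(q))$, and read $rm$ uniform tokens. Thus layer $l$ may know $q$ at the start, and the lower layers do not. The \emph{value} of the experiment is the mutual information between the final automaton state and the final $h^{\le l}$. Call $\pi$ \emph{hard} if every experiment for $\pi$ has value at most $5\eps\log N$.

\begin{lemma}[Random automata are hard]\label{lem:hard}
All but a fraction $1/(2N!)$ of the permutation automata are hard.
\end{lemma}

\begin{proof}
Suppose not. For each $\pi$ that is not hard, fix an experiment of value greater than $5\eps\log N$. Draw $\pi$ uniformly among these automata, so that $H(\pi)\ge V\log N!-\log(2N!)$.

\emph{Step 1 (the ladder).} Divide the $rm$ positions of the experiment into $r$ blocks. For $j=1,\dots,r$, draw $v_{j,0}$ uniformly from $[V]^m$, and let $z_j$ be the state to which it takes the lower layers from $z_{j-1}$ in block $j$. Then draw $v_{j,1}$ uniformly among all words that take $z_{j-1}$ to $z_j$ in block $j$. Let $\mathbf v$ be the list of these $2r$ words, in the order drawn, and put $\sigma_{j,b}=\pi_{v_{j,b}}$.

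Given $\pi$ and the earlier blocks, each of $v_{j,0}$ and $v_{j,1}$ is uniform on its own. Conditioning on $v_{j,0}$ lowers the entropy of $v_{j,1}$ by that of $z_j$, which is at most $S$. So $H(\mathbf v\mid\pi)\ge2rm\log V-rS$. Hence $I(\pi;\mathbf v)\le rS$, and
\begin{equation}\label{eq:pi-given-v}
H(\pi\mid\mathbf v)\ge V\log N!-\log(2N!)-rS .
\end{equation}

\emph{Step 2 (the ladder has nearly full entropy).} Call a word of $\mathbf v$ \emph{fresh} if some token occurs in it exactly once and occurs in no earlier word. In a word that is not fresh, at least half of the positions repeat a token from an earlier position of the list. Whatever the earlier words are, a uniform word therefore fails to be fresh with probability at most
\[
2^m(2rm/V)^{m/2}=(8rm/V)^{m/2}\le V^{-\gamma m/4}\le2^{-2S}.
\]
Here we used $8rm=O_\gamma(S^2)\le V^{1-\gamma/2}$. This bound applies to $v_{j,0}$. Given $\pi$ and all earlier words, $v_{j,1}$ is uniform on a class of some density $\alpha$, so it fails with probability at most $2^{-2S}/\alpha$. The mean of $1/\alpha$ over $v_{j,0}$ is the number of nonempty classes, which is at most $2^S$. The expected number of words that are not fresh is thus at most $2r2^{-S}\le1$.

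Fix a value of $\mathbf v$ with $f$ fresh words, and choose a witnessing token in each. Given $\sigma$ and the permutations of the other $V-f$ tokens, we can solve for those of the witnesses one at a time, in the order of the list. So $H(\pi\mid\sigma,\mathbf v)\le(V-2r+1)\log N!$. With \eqref{eq:pi-given-v}, this gives
\begin{equation}\label{eq:sigma-given-v}
H(\sigma\mid\mathbf v)\ge(2r-1)\log N!-\log(2N!)-rS\ge2r\log N!-2N\log N-rN .
\end{equation}

\emph{Step 3 (layer $l$ has a short description).} Let $\mathcal E$ record $l$, the resident weights, the states $z_0,\dots,z_r$, the function $y(\cdot)$, and the $2r$ maps $f_{j,b}:\mathcal H_l\to\mathcal H_l$ induced by reading $v_{j,b}$ from $z_{j-1}$ in block $j$. By the definition of block cost,
\[
H(\mathcal E\mid\mathbf v)\le\log L+C+(r+1)S+NS+2rB\le4rN+2rB .
\]
Combining this with \eqref{eq:sigma-given-v}, $r\ge2/\eps$ and $2B\le\eps N\log N$, we obtain
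\begin{equation}\label{eq:deficit}
\frac{2r\log N!-H(\sigma\mid\mathbf v,\mathcal E)}{rN}\le\frac{2\log N}r+\frac{2B}N+5\le2\eps\log N+5 .
\end{equation}

\emph{Step 4 (contradiction).} Draw $\omega=(q_0,\iota_1,\dots,\iota_r)$ uniformly and independently of $(\pi,\mathbf v)$. Start the experiment at $q_0$ and feed it $v_{1,\iota_1}\cdots v_{r,\iota_r}$. By Step 1, given $\pi$ this word is uniform and independent of $q_0$. The automaton ends in $q_r$, the lower layers end in $z_r$, and layer $l$ ends in
\[
Y=f_{r,\iota_r}\circ\dots\circ f_{1,\iota_1}\big(y(q_0)\big).
\]
Since $z_r$ is a function of $(\pi,\mathbf v)$,
\[
H(q_r\mid Y,\pi,\mathbf v)\le H(q_r\mid Y,z_r,\pi)<(1-5\eps)\log N .
\]
The triple $(\sigma,\mathbf v,\mathcal E)$ is a function of $(\pi,\mathbf v)$ that determines the conditional law of $(q_r,Y)$, and $q_r$ is uniform under that law. Hence $I(q_r;Y\mid\sigma,\mathbf v,\mathcal E)>5\eps\log N$.

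On the other hand, given $(\mathbf v,\mathcal E)$, the state $Y$ is a fixed function of $\omega$, and $\sigma$ is independent of $\omega$. We apply Lemma~\ref{lem:rigid} to each value of $(\mathbf v,\mathcal E)$ and average. By \eqref{eq:deficit}, the same mutual information is at most $4\eps\log N+8$. This is a contradiction for large $N$.
\end{proof}

\begin{lemma}[Spread rises by one layer]\label{lem:lift}
Let $\pi$ be mixing and hard, let $1\le l\le L$, and put $\Delta=3\Delta_0+rm$. For every model and every $(l-1,k_1)$-spread measure $\nu$ at any time, $\nu^{+\Delta}$ contains an $(l,k_3)$-spread measure of mass at least $|\nu|/2$.
\end{lemma}

\begin{proof}
We use three implications for a measure $\rho$, of which the first two hold at every level $i$:
\begin{align}
\rho\text{ is }(i,k_1)\text{-spread}\ &\Longrightarrow\ g^i_{k_2}(\rho^{+\Delta_0})\le|\rho|/8,\label{eq:s1}\\
\rho\text{ is }(i,k_2)\text{-spread}\ &\Longrightarrow\ g^i_{k_3}(\rho^{+\Delta_0})\le|\rho|/8,\label{eq:s2}\\
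\rho\text{ is }(l-1,k_3)\text{-spread}\ &\Longrightarrow\ g^l_{k_2}(\rho^{+rm})\le|\rho|/8.\label{eq:s3}
\end{align}
For \eqref{eq:s1}, take $\lambda=\frac\gamma2\ln N$ in \eqref{eq:mix-a}, which gives a coefficient of at most $\frac1{16}+\frac2{\gamma\ln N}$. For \eqref{eq:s2}, take $\lambda=1$, which gives $\frac{e-1}{32}+o(1)$.

For \eqref{eq:s3}, let $\mu_{z,y}$ be the initial law of the experiment with lower state $z$ and function $y(\cdot)$. Its final automaton state is uniform. By hardness and Fano's inequality for lists,
\[
g^l_{k_2}(\mu_{z,y}^{+rm})\le\frac{5\eps\log N+1}{\log(N/k_2)}\le\frac{12\eps}\gamma<\frac1{256}.
\]
For each $z$, draw every $y(q)$ from the conditional law of $h^l$ given $(z,q)$ under $\rho$, or arbitrarily if $\rho(z,q)=0$. Since $\rho(z,q)\le32\rho(z)/N$, the level-$l$ marginal of $\rho$ is at most $32\sum_z\rho(z)\,\E_y\mu_{z,y}$. Fact~\ref{fact:spread}(a) gives \eqref{eq:s3}.

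Now apply, in order, \eqref{eq:s1} at level $l-1$, \eqref{eq:s2} at level $l-1$, \eqref{eq:s3}, and \eqref{eq:s2} at level $l$. After each application, Fact~\ref{fact:spread}(c) lets us discard at most an eighth of the mass and keep a measure with the spread needed next. At the end we have an $(l,k_3)$-spread measure of mass at least $(7/8)^4|\nu|\ge|\nu|/2$.
\end{proof}

\subsection{Forgetting in the stack}\label{app:stack}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Fact~\ref{fact:expander} and Lemma~\ref{lem:hard}, all but a fraction $1/N!$ of the permutation automata are mixing and hard. Fix such a $\pi$ and any model. Put $\kappa=k_1/k_3+1/N$. Since $\kappa\le33k_1/N$, $k_1\le65S/(\gamma\ln N)$ and $LS\le c_0N\log N$, we have $(L+1)\kappa\le1/2$.

\emph{Step 1 (induction over layers).} Start from any probability measure $\nu$ at any time, and let $t_l=\Delta_0+l\lceil\log N\rceil\Delta$. We claim that
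\begin{equation}\label{eq:induct}
g^l_{k_1}(\nu^{+t})\le(l+1)\kappa\qquad\text{for all }t\ge t_l .
\end{equation}
By Fact~\ref{fact:spread}(a) it suffices to check $t=t_l$. For $l=0$, mixing gives each $q$ probability at most $2/N$, and $2k_1/N\le\kappa$.

Assume \eqref{eq:induct} for $l-1$. From time $t_{l-1}$ on, we write the current measure as an $(l,k_3)$-spread part, initially zero, plus a remainder $\rho$. Monotonicity gives $g^{l-1}_{k_1}(\rho)\le l\kappa$. So $\rho$ contains an $(l-1,k_1)$-spread measure of mass at least $|\rho|-l\kappa$. By Lemma~\ref{lem:lift}, after $\Delta$ tokens we can move half of this mass to the spread part, which stays spread by Fact~\ref{fact:spread}(b). Each round of $\Delta$ tokens therefore at least halves $(|\rho|-l\kappa)_+$. At time $t_l$ we have $|\rho|\le l\kappa+1/N$. The spread part contributes at most $k_1/k_3$ to $g^l_{k_1}$, which proves \eqref{eq:induct}.

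For $l=L$ the remainder has mass at most $1/2$. By scaling, for every measure $\nu$ the image $\nu^{+t_L}$ contains an $(L,k_3)$-spread measure $\xi$ with $|\xi|\ge|\nu|/2$.

\emph{Step 2 (from spread to chance).} Let $\eta=\sqrt{32S/N}=o(1)$ and $\xi'=\xi^{+\Delta_0}$, and define $\mu(h,q)=\min\{\xi'(h,q),\,\xi'(h)/N\}$. By \eqref{eq:mix-b}, $|\mu|\ge(1-\eta)|\xi|$. So $\nu^{+(t_L+\Delta_0)}$ contains a measure $\mu$ with
\[
|\mu|\ge\frac{|\nu|}3,\qquad g^L_1(\mu)\le\frac{|\xi|}N\le\frac{|\mu|}{(1-\eta)N}.
\]
Apply this to the initial configuration of the model, then to what remains after removing $\mu$, and so on, for $\lceil4\log N\rceil$ rounds. The final remainder has mass at most $(2/3)^{4\log N}\le N^{-2}$. Let $\nu_t$ be the law of $(h_t,q_t)$ and let $T_0=\lceil4\log N\rceil(t_L+\Delta_0)$. By Fact~\ref{fact:spread}(a), for all $t\ge T_0$,
\[
g^L_1(\nu_t)\le\frac1{(1-\eta)N}+\frac1{N^2}\le\frac{1+12\sqrt{S/N}}N .
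\]

\emph{Step 3 (conclusion).} For each token $x$, the map $h\mapsto\pi_x^{-1}(O_t(x,h))$ is a guess for $q_{t-1}$, and $x_t$ is independent of $(h_{t-1},q_{t-1})$. The accuracy at step $t$ is therefore at most $g^L_1(\nu_{t-1})$. Finally, $T_0=O_\gamma\big(L(N\log N+S^2)\log^2N\big)$. This is $O_\gamma(N^2\log^3N)$, because $LS\le N\log N$ and $\log N\le S\le N$.
\end{proof}

\subsection{Constructions}\label{app:constructions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cut the input into blocks $u_1,u_2,\dots$ of length $m$, and let $u_0$ be empty. Partition $[N]$ into $m$ possibly empty intervals of size at most $\lceil N/m\rceil$.

\emph{First layer.} Before the $j$th token of $u_i$, it holds $u_{i-1}$ and the first $j-1$ tokens of $u_i$. It has at most $2V^{2m}$ states and needs no weights.

\emph{Second layer.} It holds two registers $p,p'\in[N]$. While $u_i$ is read, $p$ is the automaton state before $u_{i-1}$, initially $q_0$. At the $j$th token, the router reads $(u_{i-1},j)$ from the first layer and returns the values of $\pi_{u_{i-1}}$ on the $j$th interval. If $p$ lies in this interval, the update copies its entry to $p'$. If $j=m$, it then sets $p\leftarrow p'$. Exactly one interval contains $p$, so the new value of $p$ is the state before $u_i$, as required.

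\emph{Output.} The state $q_t$ is determined by $p$, the buffered tokens and $x_t$. The update maps do not depend on the automaton. The router and the readout are tables with $O(S)$ address bits, so trees of depth $O(S)$ evaluate them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
For the first claim, the layer stores $q_{t-1}$, the router returns $\pi_{x_t}(q_{t-1})$, and the update copies it.

For the second, use the buffer and the register $p$ of the previous proof with $m=\lceil\log N\rceil+1$. Before the $j$th token of a block, for $j<m$, the designated bit of the second layer holds the $j$th bit of $p$. The first layer copies it to a register of its own. At the $m$th token, the second router reads this copy of $p$ and $u_{i-1}$, and returns $\pi_{u_{i-1}}(p)$, which overwrites $p$. The output is as before.
\end{proof}

\subsection{Corollaries}\label{app:corollaries}

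\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
For the upper bound, take $m=\lceil\sqrt N\rceil$ in Theorem~\ref{thm:upper}. For the lower bound, choose $\gamma\in(0,1)$ with $\gamma\le a-1$ and $(1-\gamma)\min(1,a/2)>1/2$. State size and access are defined as upper bounds, so Theorem~\ref{thm:lower} applies to every architecture in which both are at most $\sqrt{cN\log N\log V}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scan}]
The map that an exact scan layer applies over a block is again one of the $f_\theta$. So the block cost is at most $W$, and Theorem~\ref{thm:general} applies. For fixed $L$ and $V=N^2$, it excludes $S,W\le N^{1-\gamma}$ for every $\gamma$. Conversely, one layer with states $[N]$ that fetches the whole map $\pi_{x_t}$ is an exact scan with $S+W=O(N\log N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Let $\gamma<1/2$ be small, and let $V=2^s$ be the least power of two with $V\ge N^{1+2\gamma}$. From $\pi\in\Sym(N)^V$, build the binary automaton that buffers input bits and applies $\pi_x$ each time it completes a token $x\in\{0,1\}^s$. It has $M=N(V-1)\le2N^{2+2\gamma}$ states. If $\gamma$ is small in terms of $\delta$, then $M^{1/4-\delta}\le\sqrt N$ and $\sqrt M\le N^{3/2}$ for large $N$.

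Grouping $s$ steps of a binary layerwise architecture gives a layerwise architecture over $[V]$. Its router for layer $l$ returns the $s$ strings fetched during the group, which depend only on the token and the lower states at the start of the group. Its update simulates the first $l$ layers for $s$ steps. It has state size $S=\sqrt N$ and access $W=\sqrt N\log V$. These satisfy \eqref{eq:range}, since $(1+2\gamma)(1-\gamma)\ge1$, and $SW=N\log V\le cN\log N\log V$. By Theorem~\ref{thm:lower}, for all but a fraction $1/N!$ of the $\pi$, the accuracy after $s(T_0+1)$ bits is $O(1/N)$.
\end{proof}

\end{document}
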